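# Minimax-Optimal Online Forests from Staggered Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming forests adapt to drift by restarting trees, and their natural benchmark is an oracle that restarts one tree at every change point. The existing end-to-end guarantee against this oracle assumes that the pool already holds trees almost as good as the oracle's. We remove that assumption and determine the optimal regret. Our forest renews each slot periodically, with geometric lifetimes and independent random phases. For any base learner, any bounded convex loss, and any stream of $T$ rounds with $S\ge2$ stationary episodes, $N$ live trees give expected regret $O\big(T\log S/N+\sqrt{ST\log(eT/S)}\big)$. For half-Brier loss, the second term becomes $S\log(eT/S)$. We prove matching lower bounds for all forests, including those with drift detectors or promotion tests. The guarantee also covers the oracle's realized loss. At confidence $1-\delta$, the first term is multiplied by $1/\delta$, and this factor is necessary too, provided $NS$ is at most a small constant times $T\log S$.

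## 1 Introduction

A model trained on a drifting stream must eventually be replaced, but the right moment for replacement is usually recognized only later. Adaptive Random Forests (ARF) [Gomes et al., 2017] and related ensembles therefore keep trees of several ages. Each live tree costs memory and training time, so only a few possible restart times can be represented.

Amoukou, Mishra, and Veloso [2026] analyze this design through online learning. Their Online Random Forest (ORF) has an end-to-end bound against an oracle that restarts the base learner at the true change points. The bound is conditional: the availability and quality of good trees are hypotheses. It leaves open whether a bounded pool can supply such trees, and how large the pool must be.

We answer both questions for piecewise stationary streams, with no assumption on the base learner. A randomized periodic schedule supplies the trees, and a simple weighting rule finds them. The resulting regret is optimal up to universal constants, jointly in the horizon, the number of episodes, and the pool size.

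## 2 Related works and contributions

**Restarted learners.** Keeping a learner for every start time reduces the problem to tracking a growing set of experts [Herbster and Warmuth, 1998, Shalizi et al., 2011, Mourtada and Maillard, 2017], but requires $T$ live learners. Geometric schedules use logarithmically many [Hazan and Seshadhri, 2009, Daniely et al., 2015], and György et al. [2012] give a tunable trade-off between their number and the regret. Lu and Hazan [2022] retain nearly optimal rates with $O(\log\log T)$ copies. Pasteris et al. [2024] attain optimal switching regret on all segmentations. These reduced-pool results transfer a *regret bound* of the base learner, up to a multiplicative factor. They do not give an additive comparison with the loss that the restarted learner actually incurs.

**Guarantees under concept drift.** Tahmasbi et al. [2020] prove risk competitiveness with a drift-aware algorithm in a convex learning setting. Baby et al. [2025] treat black-box learners and ensure that one of $O(\log T)$ copies has seen a quarter of the current episode. For online mean estimation, Gafni et al. [2026] prove upper and lower bounds of orders $S\log T$ and $S\log(T/S)$. The closest result to ours is Theorem 6.3 of Amoukou et al. [2026], restated as (1) below.

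**Experts with bounded memory.** Memory–regret trade-offs are known when a discarded expert can be consulted again [Srinivas et al., 2022, Peng and Rubinstein, 2023, Braverman et al., 2026]. Our setting differs because a discarded tree loses its training, and a tree that was never started cannot be recovered.

**Our contribution.** We strengthen the end-to-end guarantee in two ways.

1. **Coverage and quality are proved.** Staggered restarts compete with the oracle's realized loss, for every base learner and under arbitrary stationary dependence (Theorem 6.2). A variant that does not know $S$ also retains the conditional bound (1), with a smaller weighting cost (Corollary 6.3).
2. **The bound is minimax optimal.** No data-dependent lifecycle improves the term $T\log S/N$ or its factor $1/\delta$. For general convex losses, $\sqrt{ST\log(eT/S)}$ is necessary even with unlimited slots (Theorem 6.4).

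The weighting tools are standard. The new arguments are the comparison with realized loss (Appendix A) and the lower bounds of Appendices C and D.1.

## 3 A black-box framework

The stream is a random sequence $Z_t=(x_t,y_t)$, $1\le t\le T$, independent of the algorithm's randomness. The loss $\ell(y,p)\in[0,1]$ is convex in $p$. An example is half-Brier loss, $\frac12\|p-y\|_2^2$ for a probability vector $p$ and one-hot $y$, which is $\frac12$-exp-concave. Logarithms are natural unless a base is shown.

A *base learner* is any measurable rule $\mathcal A$. A copy born at round $b$, which we call a *tree*, has age $t-b$ in round $t$ and predicts $\mathcal A(Z_b,\dots,Z_{t-1};x_t;\xi)$. Each copy has its own seed $\xi$, drawn independently from a common law. An *$N$-slot forest* proceeds as follows in each round.

1. **Pool update.** It may discard trees and start fresh ones. At most $N$ trees are live, including any nonvoting challengers.
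2. **Meta-weights.** It sees $x_t$ and the live trees' predictions $p_{t,i}$, and chooses a probability vector $\mathbf w_t$.
3. **Loss feedback.** It sees $y_t$ and pays $\ell_t(\mathbf w_t)=\ell(y_t,\sum_iw_{t,i}p_{t,i})$. We write $l_{t,i}$ for the loss of slot $i$ and $l_t(m)$ for that of tree $m$.
4. **Base learning.** Every live tree receives $Z_t$.

The forest may randomize and use its entire history. It accesses $\mathcal A$ only through the predictions of live trees. ARF and ORF both fit this description.

**The restart oracle.** An *instance* consists of a base learner, a law for the stream, and a deterministic partition of $[1:T]$ into at most $S$ episodes $I_s=[\tau_s:\tau_s']$ of lengths $L_s$. The oracle starts a fresh tree $m_s^\star$ at each $\tau_s$. The regret is
$$\mathcal R_T=\sum_{t=1}^T\ell_t(\mathbf w_t)-\sum_s\sum_{t\in I_s}l_t(m_s^\star).$$

**Stationarity.** Define the *shift defects*
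$$\kappa_s=L_s\,d_{\rm TV}\big(\mathrm{law}(Z_{\tau_s},\dots,Z_{\tau_s'-1}),\ \mathrm{law}(Z_{\tau_s+1},\dots,Z_{\tau_s'})\big),\qquad \kappa=\max_s\kappa_s,$$
with $\kappa_s=0$ when $L_s=1$. An instance is *piecewise stationary* if $\kappa=0$. This requires neither mixing within episodes nor independence between them. It is *piecewise i.i.d.* if all observations are independent and those in the same episode share a law.

**The conditional guarantee.** Amoukou et al. [2026, Theorem 6.3] assume a predictable mixture $u_t$ of available trees and predictably designated useful rounds. On the useful rounds of $I_s$, the pre-outcome conditional mean of $\langle u_t,l_t\rangle-l_t(m_s^\star)$ must be at most $\varepsilon_s\in[0,1]$. With probability at least $1-\delta_{\rm cov}$, every $I_s$ must have at most $g_s\le L_s$ other rounds. They conclude that, with probability at least $1-\delta_{\rm cov}-\delta_{\rm loss}$,
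$$\mathcal R_T\le\sum_s\big[g_s+(L_s-g_s)\varepsilon_s\big]+c_{\rm DR}\sqrt{NT[1+P_T(u)]\log(eT)}+\sqrt{2T\log(1/\delta_{\rm loss})},\tag{1}$$
where $P_T(u)=\frac12\sum_{t\ge2}\|u_t-u_{t-1}\|_1$ and $N$ counts voting slots. Their ADER variant has middle term $4\sqrt{NT[1+P_T(u)+\log(4+\log T)]}$.

## 4 Meta-weighting at births

A *renewal* replaces the tree in one slot by a fresh one. Our comparator moves to a tree only when that tree is born, so it suffices to share weight at renewals. The rule below is a slot-based form of Fixed Share for newly arriving experts [Herbster and Warmuth, 1998, Mourtada and Maillard, 2017].

Fix $\eta>0$ and $\alpha\in(0,1)$, and start from uniform weights.

1. At each renewal of slot $i$, before predicting, set $\mathbf w\leftarrow(1-\alpha)\mathbf w+\alpha\mathbf e_i$. Process simultaneous renewals in slot order.
2. After each outcome, set $w_i\leftarrow w_i\exp\{\eta(\tilde\ell_t-l_{t,i})\}$, where $\tilde\ell_t=-\eta^{-1}\log\sum_iw_{t,i}e^{-\eta l_{t,i}}\in[0,1]$ is the mix loss.

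**Lemma 4.1** (Cost of following a newborn tree)**.** *Suppose a renewal installs tree $m$ at round $b$, and $m$ survives through round $b'$. If at most $M$ renewals occur in $[b:b']$, then*
$$\sum_{t=b}^{b'}\big[\tilde\ell_t-l_t(m)\big]\le\frac1\eta\Big[\log\frac1\alpha+M\log\frac1{1-\alpha}\Big].$$

The cost depends on the number of renewals, and the length of the interval does not enter directly (proof in Appendix B).

## 5 Staggered update scheduling

**Lifetimes and phases.** A *staggered slot* has an integer lifetime $\Lambda_i$ and an independent phase $\phi_i$, uniform modulo $\Lambda_i$. It starts with a fresh tree and is renewed at every round $t\ge2$ with $t\equiv\phi_i\pmod{\Lambda_i}$. Trees that live at least $L$ rounds are therefore born at rate
$$\lambda(L)=\sum_{i:\,\Lambda_i\ge L}1/\Lambda_i.$$

**Slot allocation.** Given $T$, $S$, and an integer $n\ge1$, the *staggered forest* assigns $n$ slots to each lifetime
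$$2^k\lceil T/S\rceil,\qquad k=0,\dots,\lceil\log_2S\rceil.$$
It keeps $n(1+\lceil\log_2S\rceil)$ trees and uses the weights of Section 4 with $\alpha=1/(3n+1)$.

**Why stagger the slots?** In ORF, slots with equal lifetimes start together and stay synchronized until a test separates them. Extra slots then need not add restart times. Appendix C.2 gives a stream with one change on which ORF has regret at least $3T/32$, however many slots it has.

## 6 Theoretical guarantees

We first bound the gap between the oracle and the best tree that the schedule provides. We then add the cost of weighting, and finally show that neither cost can be reduced.

### 6.1 Coverage of the oracle's realized loss

Consider the trees installed by renewals during $I_s$ that survive to its end. Charge each such tree $m$, born at $b(m)$, the maximal loss until its birth and its own loss afterward. The best achievable charge and the *restart gap* are
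$$A_s=\min\Big\{L_s,\ \min_m\Big[b(m)-\tau_s+\sum_{t=b(m)}^{\tau_s'}l_t(m)\Big]\Big\},\qquad G_s=\Big(A_s-\sum_{t\in I_s}l_t(m_s^\star)\Big)_+.$$

**Proposition 6.1** (Restart gap)**.** *For every instance and every family of staggered slots with $\lambda(L_s)>0$,*
$$\mathbb E\,G_s\le(1+\kappa_s)\big(1+1/\lambda(L_s)\big).$$

The positive part is taken inside the expectation. A comparison of mean losses would follow directly from stationarity, but it would not control runs in which the oracle is unusually lucky. The proposition shows that some later tree tends to be comparably lucky, even if the base learner is arbitrarily unstable (proof in Appendix A).

### 6.2 End-to-end guarantee

**Theorem 6.2** (End-to-end guarantee without coverage or quality hypotheses)**.** *Run the staggered forest with $\eta=\sqrt{8S\log(11n)/T}$. For every instance with at most $S$ episodes and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
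$$\mathcal R_T\le\underbrace{\frac{1+\kappa}{\delta}\Big(S+\frac{3T}{n}\Big)}_{\text{cost of a finite pool}}+\underbrace{\sqrt{\tfrac12ST\log(11n)}}_{\text{cost of weighting}}.\tag{2}$$
*The expected regret satisfies (2) with $\delta=1$. If the loss is $\eta_0$-exp-concave, choosing $\eta=\eta_0$ replaces the weighting cost by $S\log(11n)/\eta_0$.*

On piecewise stationary streams, every quantity in (2) is known before the run. The next result removes the knowledge of $S$ and keeps (1) available when its hypotheses hold with small $g_s$ and $\varepsilon_s$.

**Corollary 6.3** (Both guarantees without knowing $S$)**.** *Take any pool with any lifecycle and availability rule, such as ORF's. Add $n$ always-available staggered slots for each lifetime $2^k$, $0\le k\le\lceil\log_2T\rceil$. Let $N\ge2$ be the total number of voting slots. There is a weighting rule, depending only on $T$ and $N$, for which both statements below hold with a universal constant $C$.*

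1. *For every $S$ and every instance with at most $S$ episodes, $\mathcal R_T\le\delta^{-1}(1+\kappa)(S+2T/n)+C\sqrt{ST\log N}$ with probability at least $1-\delta$.*
2. *Under the hypotheses of (1), that bound holds with middle term $C\sqrt{T[1+P_T(u)]\log N}$. This part also holds with no added slots.*

The smaller weighting term in part 2 is a consequence of Pasteris et al. [2026]. Both results are proved in Appendix B.

### 6.3 Minimax optimality

Let $\mathfrak R$ be the infimum, over $N$-slot forests, of the supremum of $\mathbb E\mathcal R_T$ over piecewise stationary instances with at most $S$ episodes. The forest may know $T$, $S$, and the loss. Define $\mathfrak R_\delta$ in the same way using the $(1-\delta)$-quantile of $\mathcal R_T$. We consider two settings:
$$\Psi=\begin{cases}\sqrt{ST\log(eT/S)},&\text{the worst convex loss with values in }[0,1],\\ S\log(eT/S),&\text{half-Brier loss.}\end{cases}$$

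**Theorem 6.4** (Minimax regret against the restart oracle)**.** *There is a universal $T_0$ such that, in both settings, for all $T\ge T_0$, $2\le S\le T$, and $N\ge1$,*
$$\mathfrak R\asymp\min\Big\{T,\ \frac{T\log S}{N}+\Psi\Big\}.\tag{3}$$
*The lower bound in (3) already holds on piecewise i.i.d. instances. If also $NS\le2^{-14}T\log S$ and $0<\delta\le2^{-8}$, then*
$$\mathfrak R_\delta\asymp\min\Big\{T,\ \frac{T\log S}{N\delta}+\Psi\Big\}.\tag{4}$$
*All implied constants are universal.*

**Interpretation.** Vanishing average regret is possible exactly when $S/T\to0$ and $N/\log S\to\infty$. The optimal schedule never looks at the data, so detectors, challengers, and retention tests cannot improve the worst-case order. The reason is that a stationary episode can contain patterns that look exactly like shorter episodes. Observing one does not tell the forest that its older trees can be discarded. Equation (4) also shows that the logarithmic confidence dependence in (1) cannot survive the removal of its hypotheses. The proof occupies Appendices C–E.

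## 7 Conclusion

Staggered geometric restarts give an end-to-end guarantee for arbitrary base learners, with the optimal dependence on horizon, number of episodes, and pool size. Our results are theoretical, and the constants in the lower bounds are not optimized. Those bounds use specially constructed learners, so better guarantees may hold for Hoeffding trees in particular. Without knowledge of $S$, our pool term has $\log T$ in place of $\log S$. Whether one forest can attain (3) for all $S$ simultaneously remains open.

## A The restart gap

*Proof of Proposition 6.1.* We replace the schedule by independent births and then apply a one-step recursion. Taking expectations in such a recursion is the device behind Lindley's equation [Lindley, 1952] and Garsia's proof of the maximal ergodic theorem [Garsia, 1965].

Drop the index $s$, and put $\lambda=\lambda(L)$ and $p=1-e^{-\lambda}$. Let $\mathcal B\subseteq[\tau+1:\tau']$ be the rounds at which a slot with $\Lambda_i\ge L$ is renewed. Trees born in these slots during the episode survive through $\tau'$. For each $b\in\mathcal B$, keep only the tree in the lowest-numbered such slot, and call its seed $\xi_b$. Restricting attention to these trees can only increase $G$.

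Let $\xi_\tau$ be the oracle's seed, and draw unused seeds for the remaining rounds. The seeds $(\xi_b)$ are i.i.d. and independent of the stream and of $\mathcal B$. Let $X(b,t)$ be the total loss on $[b:t]$ of the tree born at $b$ with seed $\xi_b$, and set $X(t+1,t)=0$.

**Independent births.** Fix the stream, the seeds, and $z\ge0$. The gap exceeds $z$ exactly when $L>X(\tau,\tau')+z$ and $\mathcal B$ misses the set
$$\mathcal C_z=\{b\in[\tau+1:\tau']:\ b-\tau+X(b,\tau')\le X(\tau,\tau')+z\}.$$
The elements of $\mathcal C_z$ are distinct modulo each $\Lambda_i\ge L$, so
$$\Pr(\mathcal B\cap\mathcal C_z=\varnothing)=\prod_{i:\Lambda_i\ge L}\big(1-|\mathcal C_z|/\Lambda_i\big)\le(1-p)^{|\mathcal C_z|}.$$
Let $\mathcal B'$ contain each round of $[\tau:\tau']$ independently with probability $p$. Integrating over $z$ gives $\mathbb EG\le\mathbb EG'$, where $G'$ is the gap computed from $\mathcal B'\setminus\{\tau\}$.

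**The recursion.** Define
$$V(a,t)=\min\big\{b-a+X(b,t):\ b\in(\mathcal B'\cap[a:t])\cup\{t+1\}\big\}.$$
Then $G'=\big(1+V(\tau+1,\tau')-X(\tau,\tau')\big)_+$. Separating the candidate $b=\tau$ gives
$$V(\tau,\tau')=1+V(\tau+1,\tau')-\mathbf 1\{\tau\in\mathcal B'\}\,G'.$$
The indicator is independent of $G'$. Also, $V(\tau,\tau')\ge V(\tau,\tau'-1)$. Indeed, a candidate $b<\tau'$ only gains a nonnegative loss, while the candidates $\tau'$ and $\tau'+1$ cost at least $L-1\ge V(\tau,\tau'-1)$. Hence
$$p\,\mathbb EG'\le1+\mathbb EV(\tau+1,\tau')-\mathbb EV(\tau,\tau'-1).$$
The last two variables are the same $[0,L-1]$-valued function of the two shifted data blocks, together with independent seeds and birth indicators. Their means differ by at most $\kappa_s$. Finally, $1/p=1+1/(e^\lambda-1)\le1+1/\lambda$. □

## B Weighting and the upper bounds

*Proof of Lemma 4.1.* Immediately after the renewal, the slot of $m$ has weight at least $\alpha$. Each later renewal multiplies that weight by at least $1-\alpha$, and outcome $t$ multiplies it by $\exp\{\eta(\tilde\ell_t-l_t(m))\}$. The final weight is at most one. Taking logarithms proves the claim. □

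*Proof of Theorem 6.2.* The largest lifetime is at least $T$. The smallest lifetime that is at least $L_s$ is at most $\max\{2L_s,\lceil T/S\rceil\}\le2L_s+T/S$. Thus $\sum_s1/\lambda(L_s)\le3T/n$, and Proposition 6.1 gives
$$\mathbb E\sum_sG_s\le(1+\kappa)(S+3T/n).\tag{5}$$

A slot of lifetime $2^k\lceil T/S\rceil$ is renewed at most $2^{-k}S+1$ times. Since $1+\lceil\log_2S\rceil\le S$, there are at most $3nS$ renewals in total.

In each episode, apply Lemma 4.1 to the tree attaining $A_s$, and use $\tilde\ell_t\le1$ before its birth. If $A_s=L_s$, use $\tilde\ell_t\le1$ throughout. Summing over episodes gives, on every run,
$$\sum_t\tilde\ell_t-\sum_sA_s\le\frac{S\log(3n+1)+3nS\log(1+\frac1{3n})}{\eta}\le\frac{S\log(11n)}\eta.$$
Convexity and Hoeffding's lemma give $\ell_t(\mathbf w_t)\le\langle\mathbf w_t,l_t\rangle\le\tilde\ell_t+\eta/8$. With the stated $\eta$,
$$\mathcal R_T\le\sum_sG_s+\sqrt{\tfrac12ST\log(11n)}.$$
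For an $\eta$-exp-concave loss, $\ell_t(\mathbf w_t)\le\tilde\ell_t$, so the last term is $S\log(11n)/\eta$ instead. Now use (5), either directly or with Markov's inequality. □

*Proof of Corollary 6.3.* We use Theorem 2.2 of Pasteris et al. [2024] with Hedge as its base algorithm. For any losses in $[0,1]^N$ and any partition of $[1:T]$ into intervals $I$, their deterministic algorithm RESET has regret at most $C'\sqrt{\log N}\sum_I\sqrt{|I|}$ against the best coordinate on each interval. Here $C'$ is universal.

Apply the usual sleeping-expert reduction [Chernov and Vovk, 2009]. Obtain $\mathbf w_t$ by normalizing RESET's proposal on the available slots, using uniform weights on them if their mass is zero. Report loss $\langle\mathbf w_t,l_t\rangle$ for each unavailable slot. RESET's loss then equals $\langle\mathbf w_t,l_t\rangle$.

Given a sequence $u$ supported on available slots, chain maximal couplings to form a random slot sequence with marginals $u_t$. It has $P_T(u)$ expected switches. Cauchy–Schwarz and Jensen's inequality yield, for every realized loss sequence and every such $u$,
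$$\sum_t\langle\mathbf w_t-u_t,l_t\rangle\le C'\sqrt{T[1+P_T(u)]\log N}.\tag{6}$$

For part 1, let $u$ start in a staggered slot and move to the slot of each tree attaining $A_s$ at that tree's birth. Then $P_T(u)\le S$, and its loss is at most $\sum_sA_s$. Since $\lambda(L)\ge n/(2L)$, convexity, (6), Proposition 6.1, and Markov's inequality give the claim.

For part 2, we argue as Amoukou et al. [2026] do. On the coverage event, the conditional means of $\langle u_t,l_t\rangle-l_t(m_s^\star)\in[-1,1]$ sum to at most $\sum_s[g_s+(L_s-g_s)\varepsilon_s]$. The Azuma–Hoeffding inequality bounds the centered sum by $\sqrt{2T\log(1/\delta_{\rm loss})}$, except with probability $\delta_{\rm loss}$. Add (6). □

## C The cost of a finite pool

### C.1 Random instances and concealed covariates

All our lower bounds draw the instance from a finite prior. A bound on the averaged expectation or tail probability then holds for some fixed instance.

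Call a forest *blind* if it sees labels and tree predictions but no covariates. It suffices to treat blind forests. To see this, suppose an instance has covariates $\chi_t$ in a finite set $\mathcal X$. Include in the instance a uniformly random bijection $\pi:\mathcal X\times[M]\to[M|\mathcal X|]$. Present $x_t=\pi(\chi_t,\nu_t)$, with $\nu_t$ i.i.d. uniform on $[M]$, and let the base learner decode $\chi_t$. For fixed $\pi$, this preserves piecewise stationarity and the piecewise i.i.d. property.

With probability at least $1-T^2/M$, the $\nu_t$ are distinct. Given this event, the original instance, and its stream, $(x_t)$ is a uniformly random injective sequence. A blind forest can generate such a sequence itself. Every forest can therefore be coupled with a blind one so that their regrets agree with probability at least $1-T^2/M$. Since $|\mathcal R_T|\le T$ and $M$ is arbitrary, the error is as small as we wish.

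In Appendices C and D.1, the covariate $\chi_t$ includes the label $y_t$ and the current episode index. A tree that has seen two different indices is *dated*. Because the base learner is part of the instance, it can know the boundaries, so a dated tree can compute its birth time and the current round. An *undated* tree must act on its age and covariates alone.

In the rest of Appendix C, labels are independent fair bits and the loss is binary half-Brier, $(p-y)^2$. In each round, a tree is either *sharp* and predicts $y_t$, or predicts $1/2$. Consequently,
$$4\mathcal R_T\ge\#\{t:\text{the oracle is sharp}\}-\#\{t:\text{some live tree is sharp}\}.\tag{7}$$

**Proposition C.1** (Finite-pool lower bound)**.** *Let $2\le S\le T$ and $NS\le2^{-14}T\log S$, and let $r\ge1$ be a power of two. There is a random piecewise stationary instance on which every blind $N$-slot forest satisfies*
$$\Pr\big(\mathcal R_T\ge c\min\{T,\ rT\log S/N\}\big)\ge1/(128r),$$
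*where $c>0$ is universal. For $r=1$, the instance is piecewise i.i.d. and $\mathbb E\mathcal R_T\ge c\min\{T,T\log S/N\}$.*

### C.2 One change point

*Proof for $S<2^{12}$.* Here $\log S$ is bounded, and we use only two episodes. Replace $r$ by $\min\{r,4N\}$, which only strengthens the claim. Put $a=\lfloor T/4\rfloor\ge4N$ and $d=r\lfloor a/(4N)\rfloor$, so that $ra/(8N)\le d\le a$.

Draw the change time $\tau$ uniformly from $[2:a+1]$. Covariates in the second episode contain the counter $(t-\tau+U)\bmod r$. The offset $U$ is uniform modulo $r$ and belongs to the stream, so the counter is stationary. A tree is sharp exactly when its first covariate belongs to the second episode, that covariate has counter zero, and the tree's age is at least $2a$.

Condition on $U=0$, which has probability $1/r$. No tree is sharp through round $2a+1$, so the pool in that round is independent of $\tau$. With probability at least $1-N(d/r)/a\ge3/4$, it contains no tree born at any of $\tau,\tau+r,\dots,\tau+d-r$. These birth times have already passed. The forest then has no sharp tree before round $\tau+d+2a\le T+1$, whereas the oracle is sharp from round $\tau+2a$ onward. By (7), $\mathcal R_T\ge d/4$.

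Given $U=0$, no tree is sharp before the oracle is, so $\mathcal R_T\ge0$ always. This gives the expectation bound for $r=1$. □

**The ORF lifecycle on this stream.** Let $T$ be a large power of two, $r=1$, and $\tau=T/8$. Until a live tree is sharp, all paired losses tie, so ORF makes no certification and no evidence-based retention. Its lifetimes above $L_{\min}$ are powers of two. A tree can thus reach age $T/2$ only in a permanent slot or in a slot of lifetime at least $T$. Such trees are born at initialization or no earlier than round $T/2$, and none is sharp before round $T$. By (7), $\mathcal R_T\ge3T/32$ for every slot allocation.

### C.3 Nested changes at many scales

*Proof for $S\ge2^{12}$.* We first describe sharpness through independent random marks. We then realize some marks as true episodes and others as fluctuations inside longer episodes. Finally, we compare the two counts in (7).

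**Parameters.** Let $a_1$ be the least power of two that is at least $8T/S$. Put $a_k=2^{k-1}a_1$, and let $K$ be the largest index with $a_K\le T/4$. Then $2^K>S/64$, so $K\ge\frac12\log S$. The hypothesis gives $N\le2^{-16}Ka_1$.

Let $\gamma$ be the largest power of two that is at most $\min\{1/2,2^{-15}K/N\}$. Then $\gamma a_1\ge1$. Replace $r$ by $\min\{r,1/(2\gamma)\}$, and set
$$\epsilon=\gamma r\le\tfrac12,\qquad d_k=\epsilon a_k,\qquad q_k=1/(8Ka_k).$$
Each $d_k$ is a positive multiple of $r$. In terms of the original $r$, we have $\epsilon\ge\min\{1/2,2^{-17}r\log S/N\}$. It therefore suffices to force regret of order $\epsilon T$.

**Marks.** Mark each *site* $(v,k)\in[1:T]\times[1:K]$ independently with probability $q_k$. Its *scale* is $k$, its *window* is $[v-d_k:v+a_k]$, and its *core* is $[v:v-d_k+a_k]$. We want the tree born at $b$ to be sharp in round $t$ exactly when, for some $k$, the first scale-$k$ mark $v\ge b$ exists and satisfies
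$$v-b\in\{0,r,2r,\dots,d_k\},\qquad b+a_k\le t\le v+a_k.\tag{8}$$
This condition depends only on marks in $[b:t]$, and it implies that $[b:t]$ contains the core of $(v,k)$.

**Episodes.** Visit sites in decreasing order of scale, and from left to right within a scale. *Inspect* a site only if its core lies in $[1:T]$ and avoids all intervals selected so far. If an inspected site is marked, select the largest interval that contains its core, lies in its window and in $[1:T]$, and avoids earlier selections.

The episodes are the selected intervals and the maximal remaining gaps. Each selected interval has more than $a_1/2$ rounds, so there are at most $4T/a_1+1\le S$ episodes.

**Stream and base learner.** Suppose $I$ is selected by $(v,k)$. Call the sites $(t,j)$ with $t\in I$ and $j<k$ *inner*. They are never inspected, because they are visited later and their cores meet $I$.

Let the instance record the inspection results and the marks at all other non-inner sites. Given the instance, the inner marks remain independent with probabilities $q_j$. The covariate at $t\in I$ contains the inner marks at $t$ and the counter $(t-v+U)\bmod r$, where one uniform offset $U$ serves all episodes. Covariates in gaps contain only the label and episode index. The stream is piecewise stationary, and piecewise i.i.d. when $r=1$.

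The base learner has three cases.

- A dated tree evaluates (8). Every mark it needs is in its covariates or in the instance.
- An undated tree in a gap is not sharp.
- An undated tree in $I$ is sharp if (8) holds at a scale below $k$, which it can check from relative positions. It is also sharp if its age is at least $a_k$ and its first counter is zero.

Given $U=0$, this agrees with (8) for every $b\le t$. A gap contains no marked core, since that site would have been inspected and selected. Inside $I$, scales above $k$ are irrelevant because ages are below $a_{k+1}$.

For scale $k$, suppose $[b:t]\subseteq I$ and $t-b\ge a_k$. Then $v-d_k\le b\le v$ and $t\le v+a_k$. A site $(v',k)$ with $b\le v'<v$ has its core in $[b:t]$, so it was inspected before $(v,k)$. It is unmarked, since otherwise $I$ would avoid its core. Thus $v$ is the first mark, and (8) reduces to $r\mid v-b$, as required.

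From now on, condition on $U=0$ and average over the instance. The marks are then independent, and all trees obey (8).

**The oracle's count.** Call a marked site *isolated* if its window lies in $[1:T]$ and meets no other marked window of the same or a larger scale. Its entire window is an episode, and the oracle is sharp in the last $d_k+1$ rounds of that episode. Let $Y$ be the sum of $d_k$ over isolated sites. Their windows are disjoint, so $Y\le\epsilon T$.

At each scale, at least $T/2$ windows lie in $[1:T]$. A scale-$k$ window meets at most $4a_j$ windows of scale $j\ge k$, and $\sum_j4a_jq_j=1/2$. Therefore
$$\mathbb EY\ge\sum_k\frac T2\cdot\frac{q_k}2\cdot d_k=\frac{\epsilon T}{32},\qquad\text{and hence}\qquad\Pr\Big(Y\ge\frac{\epsilon T}{64}\Big)\ge\frac1{64}.$$

**The forest's count.** Let $F$ count the rounds with a sharp live tree. Call $(v,k)$ *covered* if round $v-d_k+a_k-1$ lies within the horizon and its pool holds a tree born at one of $v,v-r,\dots,v-d_k$. By (8), the mark at $(v,k)$ affects no prediction through that round. Being covered is therefore independent of being marked, for every blind forest.

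A live tree can be sharp through $(v,k)$ only if the site is both marked and covered. Each site accounts for at most $d_k+1\le2d_k$ rounds, so
$$\mathbb EF\le\mathbb E\sum_{(v,k)\text{ covered}}2d_kq_k.$$
One tree covers at most $d_k/r+1\le2d_k/r$ sites of scale $k$. It covers none unless it lives at least $a_k-d_k\ge a_k/2$ rounds. A tree that lives $\Lambda$ rounds thus contributes at most
$$\sum_{k:\,a_k\le2\Lambda}\frac{4d_k^2q_k}{r}=\sum_{k:\,a_k\le2\Lambda}\frac{\epsilon^2a_k}{2Kr}\le\frac{2\epsilon^2\Lambda}{Kr}.$$
Lifetimes sum to at most $NT$. Hence $\mathbb EF\le2\gamma(N/K)\epsilon T\le2^{-14}\epsilon T$, and $\Pr(F\ge\epsilon T/128)\le1/128$.

By (7), $\mathcal R_T\ge(Y-F)/4$. This is at least $\epsilon T/512$ with conditional probability at least $1/128$, and $\Pr(U=0)=1/r$. For $r=1$, we also obtain $\mathbb E\mathcal R_T\ge\epsilon T/256$. □

## D The cost of weighting

**Proposition D.1** (Lower bound with unlimited slots)**.** *For $T\ge T_0$ and $2\le S\le T$, each setting of Theorem 6.4 admits a random piecewise i.i.d. instance on which every blind forest satisfies $\mathbb E\mathcal R_T\ge c\Psi$ and $\Pr(\mathcal R_T\ge c\Psi)\ge1/14$. Here $c>0$ is universal.*

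Take $T_0$ sufficiently large, and set $B=\lfloor\min\{S/2,T/T_0\}\rfloor$ and $H=\lfloor T/B\rfloor\ge T_0$. Then $B\asymp S$, $H\asymp T/S$, and $\log H\asymp\log(eT/S)$. Split the stream into $B$ blocks of length $H$, appending leftover rounds to the last block. Each block contains two episodes, with an independently drawn change time. Within a block, count rounds from $t=0$.

### D.1 A linear loss

The construction reveals the change time one digit at a time and makes each digit a separate testing problem. Splitting the horizon into such tests follows Ben-David et al. [2009]. The additional difficulty is that all trees born within an episode must follow the same learning curve.

**Age cells and loss.** Let $J$ be the largest integer with $(J+2)256^J\le H$. Put
$$D=256^J,\qquad W_j=D/16^j,\qquad\epsilon=1/(8\sqrt D).$$
Ages in $[0,D)$ form cell $0$. For $1\le j\le J$, split the ages $[jD,(j+1)D)$ into cells of width $W_j$. Add all larger ages to the last cell. Number the cells consecutively, let $k(a)$ be the cell of age $a$, and set $\mu_k=\frac12-(k+1)\epsilon$. There are at most $2\sqrt D$ cells, so $\mu_k\ge1/4$.

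The label consists of independent fair bits $y_{t,k}$, one per cell. A prediction is a distribution over pairs $(k,z)$ with $z\in\{0,1\}$, and its loss is the probability that $z\ne y_{t,k}$. This loss is linear.

Every tree in cell $k$ will predict $(k,y_{t,k}\oplus\beta_{t,k})$ and pay the *error bit* $\beta_{t,k}$. The predicted bits are uniform and independent of all error bits and change times. Thus the forest's weights in round $t$ are a function of earlier error bits and independent randomness.

**Change time and error bits.** Draw fair bits $\sigma_1,\dots,\sigma_J$. Put $\theta_0=1$ and $\theta_j=\theta_{j-1}+\sigma_jW_j$, and start the second episode at $\tau=\theta_J$. Then $0\le\tau-\theta_j\le W_j/15$ and $\tau<D$.

*Stage* $j$ consists of the $D$ rounds with $t-\theta_{j-1}\in[jD,(j+1)D)$. The stages are disjoint and fit in the block. Let $j(t)$ be the last stage begun by round $t$, and put $k^\star(t)=k(t-\theta_{j(t)})$. Before stage 1, put $j(t)=k^\star(t)=0$.

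Given the instance, the error bits are independent. Their means are $\mu_k$ for $k\le k^\star(t)$ and $1/2$ for $k>k^\star(t)$, with one exception. During a stage with $\sigma_j=1$, cell $k=k^\star(t)+1$ has mean $\mu_k+2\epsilon$. Cell $k^\star(t)$ is therefore better than every other cell by at least $\epsilon$.

To realize this pattern, let each covariate contain three independent bits per cell, with means $\mu_k$, $\mu_k+2\epsilon$, and $1/2$. The stream is then piecewise i.i.d. Dated trees select the prescribed bit, and undated trees always select the first. This is consistent because an undated tree lies in cell $0$ before stage 1, and afterward has age at most $t-\tau\le t-\theta_{j(t)}$.

**The forest's excess.** Let $\omega_t$ be the weight outside cell $k^\star(t)$. Fix a stage $j$, and condition on $\sigma_1,\dots,\sigma_{j-1}$ and on the change times of the other blocks. Put $k_t=k(t-\theta_{j-1})$. During the stage, $k^\star(t)=k_t-\sigma_j$, because the age $t-\theta_{j-1}$ is among the first $W_j$ ages of its cell and the preceding cell has width at least $W_j$.

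Through the end of the stage, the law of the error bits depends on $\sigma_j,\dots,\sigma_J$ only through the $D$ bits $\beta_{t,k_t}$. Their means are $\mu_{k_t}+2\epsilon\sigma_j\in[1/4,1/2]$. The Kullback–Leibler divergence between the laws for $\sigma_j=0$ and $\sigma_j=1$ is thus at most $D(2\epsilon)^2/(3/16)=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

If $w$ is the weight on cell $k_t$, then $\omega_t=1-w$ when $\sigma_j=0$, and $\omega_t\ge w$ when $\sigma_j=1$. Hence $\mathbb E\omega_t\ge1/4$ in every stage round.

**The oracle's excess.** In the first episode, the oracle is in the best cell. In the second, its mean loss exceeds the best by $\epsilon[k^\star(t)-k(t-\tau)]$. The bracket counts the cells whose first age $a$ satisfies
$$t-\tau<a\le t-\theta_{j(t)}.$$
Fix a first age $a\in[jD,(j+1)D)$. If $j(t)<j$, then $t<\theta_{j(t)}+jD$, so the right inequality fails. Otherwise, the inequalities force $\theta_j+a\le t<\tau+a$, which allows at most $W_j/15$ rounds. There are $D/W_j$ such ages for each $j$. The oracle's total mean excess is therefore at most $\epsilon JD/15$ per block.

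**Combining the bounds.** Put $\Delta=\epsilon BJD=BJ\sqrt D/8$. Maximality of $J$ gives $J\asymp\log H$ and $D\asymp H/J$. Thus $\Delta\ge c'B\sqrt{H\log H}$, with $c'>0$ independent of $T_0$.

Let $\bar\omega\in[0,1]$ be the average of $\omega_t$ over all stage rounds. Center each round's regret given the instance, the past, and the current predictions and weights. This gives
$$\mathcal R_T\ge\Delta\big(\bar\omega-\tfrac1{15}\big)+\mathcal M,$$
where $\mathcal M$ is a martingale sum with mean zero and $\mathbb E\mathcal M^2\le T\le2BH$. Since $\mathbb E\bar\omega\ge1/4$, we have $\mathbb E\mathcal R_T\ge\Delta/6$ and $\Pr(\bar\omega\ge1/8)\ge1/7$.

For large $T_0$, Chebyshev's inequality gives $\Pr(|\mathcal M|\ge\Delta/40)\le1/14$. Hence $\mathcal R_T\ge\Delta/40$ with probability at least $1/14$. As $\Delta\gtrsim\sqrt{ST\log(eT/S)}$, this proves the convex case. □

### D.2 Half-Brier loss

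This is the classical change-of-measure argument for detection delay [Lai, 1998]. Gafni et al. [2026] prove the corresponding bound for mean estimation. We give the details for the restart oracle.

There are no covariates. Put $M=\lfloor H/2\rfloor$ and $d=\lfloor\frac12\log_2H\rfloor$, and draw $\tau$ uniformly from $[1:M]$. Labels are fair bits before $\tau$ and equal one from $\tau$ onward. Let $\mu_t\in\{1/2,1\}$ be their means. The base learner predicts one until it has seen a zero, and $1/2$ afterward. In each block, the oracle loses at most $3/4$ more than the predictor $\mu_t$.

Let $p_t$ be the forest's prediction, and let $\theta$ be the first round of the block with $\sum_{u\le\theta}(p_u-\frac12)^2\ge d/16$, or infinity if there is none. If $\theta<\tau$, the block contributes at least $d/16$ to $V=\sum_t(p_t-\mu_t)^2$. The same holds if $\theta\ge\tau+d$, by summing $(p_t-1)^2+(p_t-\frac12)^2\ge\frac18$ over $[\tau,\tau+d)$.

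For fixed $\tau$, the labels before $\tau+d$ have density at most $2^d$ relative to the law $\mathbb P_0$ under which the block has no change. For large $T_0$, therefore,
$$\Pr(\tau\le\theta<\tau+d)\le\frac{2^d}M\sum_{v=1}^M\mathbb P_0(v\le\theta<v+d)\le\frac{2^dd}M\le\frac18.$$
Summing over blocks gives $\mathbb EV\ge7Bd/128$. By Markov's inequality, at least half the blocks contribute $d/16$ with probability at least $3/4$, and then $V\ge Bd/32$.

Expanding the square gives $\mathcal R_T\ge V-\mathcal M-3B/4$, where $\mathcal M=2\sum_t(p_t-\mu_t)(y_t-\mu_t)$ has mean zero. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb Ee^{\mathcal M-V/2}\le1$, and so $\Pr(\mathcal M>V/2+2)\le e^{-2}$. Thus
$$\mathbb E\mathcal R_T\ge B\Big(\frac{7d}{128}-\frac34\Big),\qquad\Pr\Big(\mathcal R_T\ge\frac{Bd}{64}-\frac{3B}4-2\Big)\ge\frac34-e^{-2}.$$
For large $T_0$, both lower bounds on the regret have order $B\log H\asymp S\log(eT/S)$. □

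## E Proof of the minimax theorem

*Upper bounds.* Put $K=1+\lceil\log_2S\rceil\asymp\log S$. The bound $\mathcal R_T\le T$ always holds, and it suffices when $N<K$. Otherwise, apply Theorem 6.2 with $n=\min\{\lfloor N/K\rfloor,\lceil T/S\rceil\}$, taking $\eta=1/2$ for half-Brier loss. The weighting cost is $O(\Psi)$, and
$$S+3T/n\le4S+6TK/N.$$
For (3), use $S\le\Psi$. For (4), use the hypothesis $S\le2^{-14}T\log S/N$.

*Lower bounds.* By Appendix C.1, Propositions C.1 and D.1 apply to all forests, up to arbitrarily small errors. Proposition D.1 gives the term $\Psi$ in both (3) and (4).

If $NS\le2^{-14}T\log S$, Proposition C.1 with $r=1$ gives the pool term in (3). It applies in both settings because half-Brier loss is convex. Otherwise $T\log S/N<2^{14}S\le2^{14}\Psi$, and the pool term is already accounted for.

For (4), let $r$ be the largest power of two that is at most $1/(256\delta)$. Then $r\ge1/(512\delta)$, and the event in Proposition C.1 has probability at least $2\delta$. In each case, the larger of the two lower bounds is at least half their sum, which proves Theorem 6.4. □
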